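# Iteration Lower Bounds for Adaptive Greedy Recovery with Restricted Isometry Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy algorithms such as AMOP and generalized OMP select many columns per iteration in order to finish quickly. This paper shows that a good measurement matrix limits how quickly they can finish. The bound holds for every real $m\times N$ matrix with unit columns and $N\ge m^4$ that is a nearly tight frame and has restricted isometry constant at most $1/4$ at an order covering the signal and all selected columns. It applies to any algorithm that keeps all selected columns, updates by least squares, and ends each batch at a fixed cap or at a large relative gap in the sorted correlations. For $N$ polynomial in $s$, recovering all $s$-sparse signals of dynamic range 2 in a fixed number $r$ of iterations requires $m\ge s^{1+32^{-r}-o(1)}$. If $m$ is within polylogarithmic factors of $s$ and the dynamic range $R\ge2$ is at most polynomial, then $\Omega(\log R/\log\log s+\log\log s)$ iterations are required. This order is optimal at $R=s$. Some assumption on the matrix is necessary. We construct an ill-conditioned matrix with $O(s\log N)$ rows on which the same algorithms, with a suitable cap, need only two iterations for every noiseless nonnegative $s$-sparse signal whose largest entry is at most one eighth of its sum.

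## I. Introduction

Sparse recovery asks for a vector $x\in\mathbb R^N$ with at most $s$ nonzero entries, given $m\ll N$ measurements $y=\Phi x$. If $\Phi$ has the Restricted Isometry Property (RIP), $L_1$-minimization recovers every such vector, and $m=O(s\log N)$ rows are enough [2].

Greedy algorithms are the usual alternative when speed matters. Orthogonal Matching Pursuit (OMP) adds one column at a time and needs $O(s)$ iterations under RIP [3]. Generalized OMP [4] adds a fixed number of columns. The AMOP algorithm of Zhang, Li and Meng [1] lets the data choose this number, by looking for a large relative gap in the sorted correlations. Each iteration multiplies by $\Phi^T$ and solves a least squares problem, so batches are useful to the extent that they save iterations.

Upper bounds on the number of iterations are well developed for CoSaMP, Subspace Pursuit and Hard Thresholding Pursuit [5]–[7]. Trade-offs between time and measurements have also been studied for projected gradient methods with random matrices [8]. The closest negative results are of a different kind. Mo and Shen [9] construct particular RIP matrices on which OMP errs. Rauhut [10] shows that thresholding and OMP fail on some signals for random Fourier matrices. Chen, Li, Tian and Zhu [11] prove a quadratic sample lower bound for $\ell_\infty$ recovery against adaptively chosen noise. None of these results excludes a well-designed RIP matrix with nearly $s$ rows on which a batch algorithm always stops after three iterations.

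This paper excludes that possibility for all nearly tight RIP frames with $N\ge m^4$ and $N$ polynomial in $s$, for the algorithms defined in Section II. The matrix is arbitrary within this class and is fixed before the signal is chosen. We know of no earlier bound of this kind for batch algorithms at bounded dynamic range. We also show that the bound is false for unrestricted matrices.

The lower bound removes one iteration at a time. This plan, and the form of the exponent, recall the size–depth trade-off of Impagliazzo, Paturi and Saks for threshold circuits [12]. We use the small-ball method with Maurey's sampling argument, as in [13], and a duality argument related to the quotient property [14]. The two-iteration example makes the pursuit imitate a known decoder for nonnegative signals [15], which is related to two-stage group testing [16].

Section II describes the algorithms and matrices. Section III proves the lower bound. Section IV constructs the example. Section V compares resource requirements, and Section VI concludes.

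## II. Description of the Problem

### A. Motivation

The *dynamic range* of a signal is the ratio of its largest to its smallest nonzero magnitude. Proposition 1 of [1] gives a condition under which all correct columns outrank all incorrect ones, so that a single batch can capture the support. At dynamic range $R$, that condition forces $\delta_{2s}\le 1/(2R\sqrt s)$. When $N\gg m$, this requires on the order of $s^2R^2$ rows [2, Theorem 6.8].

It is natural to try to improve this result by allowing a few iterations and some incorrect columns, in exchange for nearly linear $m$. We ask how many iterations the exchange must cost.

### B. Gap Pursuit

Let $\phi_1,\dots,\phi_N$ be the columns of $\Phi$. Let $P_\Omega$ project onto the orthogonal complement of the columns indexed by $\Omega$. Unmarked norms are Euclidean.

**Algorithm 1 (Gap pursuit).** The parameters are a threshold $T\in(0,1/2]$ and a cap $K$. Start with $\Omega=\emptyset$ and repeat while $P_\Omega y\ne0$.

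1. Compute $u=\Phi^TP_\Omega y$. Sort its magnitudes as $u_{[1]}\ge u_{[2]}\ge\cdots$, breaking ties by index.
2. Call a position $i\le K$ a *$T$-gap* if $u_{[i+1]}<(1-T)u_{[i]}$. List the $T$-gaps with their ratios $u_{[i+1]}/u_{[i]}$.
3. Choose $k$ to be $K$ or a $T$-gap, by any deterministic rule that depends on this list and on the earlier batches.
4. Add the $k$ highest-ranked indices to $\Omega$.

The output is the least squares solution on $\Omega$.

Generalized OMP always takes $k=K$. AMOP with threshold $T_0$, as described in the text of [1], looks for a relative drop exceeding $\beta T_0$. It lowers $\beta$ from 1 to just below 0.1 and falls back on $K$. It is therefore a gap pursuit with $T=\min(0.09T_0,1/2)$. Stopping earlier does not affect the lower bound.

### C. Measurement Matrices

For a given number $r\ge1$ of iterations, we assume the following about $\Phi\in\mathbb R^{m\times N}$.

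- **(A1)** The columns have unit norm, and $\frac34\|z\|^2\le\|\Phi z\|^2\le\frac54\|z\|^2$ whenever $z$ has at most $s+rK$ nonzero entries.
- **(A2)** $\|\Phi^Tv\|^2\ge \frac{N}{\kappa m}\|v\|^2$ for all $v\in\mathbb R^m$.
- **(A3)** $N\ge m^4$.

Necessarily $\kappa\ge1$ and $s+rK\le m$. Tight frames have $\kappa=1$, and "nearly tight" means that $\kappa$ is bounded. Under (A3), Bernoulli and column-normalized Gaussian matrices satisfy (A2) with $\kappa=2$ with high probability.

## III. Theoretical Analysis of the Number of Iterations

The letter $C$ denotes absolute constants, and $C_0$ is an absolute constant chosen sufficiently large relative to them. Put

$$
L=\frac{C_0\,r\,\kappa\log N}{T^2}\cdot\frac ms .
$$

**Proposition 1.** *Assume (A1)–(A3). Let $R\ge2$, and suppose that $L^{32}\le s$ and*

$$
r\le\left\lfloor\frac{\log(R/2)}{16\log L}\right\rfloor+\left\lfloor\log_{32}\frac{\log s}{\log L}\right\rfloor. \tag{1}
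$$

*For every gap pursuit with parameters $T,K$, there is an $s$-sparse $x$ with nonzero magnitudes in $[1,R]$ such that, on the noiseless input $\Phi x$, some support index is still unselected after $r$ iterations. If $\|\sum_j\phi_j\|\le N/m$, then $x$ can be taken nonnegative.*

The signal will consist of $r$ layers and one extra entry. Layer $t$ is selected in iteration $t$, and its amplitudes are tuned so that the whole batch is unaffected by the later layers. The least squares step then removes layer $t$, together with its tuning.

Averaging over signs shows that $\|\sum_j\pm\phi_j\|\le\sqrt N$ for some choice of signs. Changing signs of columns preserves the assumptions, so we assume from now on that $\|\sum_j\phi_j\|\le N/m$. We also assume $rK\ge s$, since otherwise any signal with $s$ entries equal to 1 proves the proposition.

In subsections A–D, fix the earlier batches and their union $\Omega$, with $|\Omega|\le(r-1)K$. Fix $\lambda\ge L$ with $\lambda^{30}\le s$, and set

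$$
n=\lfloor s/\lambda\rfloor,\quad d=\lfloor s/\lambda^2\rfloor,\quad b=\lfloor s/\lambda^3\rfloor,\quad \Delta=\lambda^{-11},\quad \mu=\sqrt s\,\lambda^{-5/2}.
$$

Note that $n\le K$. Write $\Psi=P_\Omega\Phi$, with columns $\psi_a$.

Two consequences of (A1) are used repeatedly. First, for any $v$, the $s$ largest values of $\langle v,\phi_i\rangle^2$ sum to at most $\frac54\|v\|^2$. Second, the Gram matrix of projected columns outside $\Omega$ is a Schur complement of the Gram matrix that includes $\Omega$, so it obeys the same eigenvalue bounds. In particular,

$$
\tfrac34\le\|\psi_a\|^2\le1,\qquad|\langle\psi_a,\psi_i\rangle|\le\tfrac14\qquad(a\ne i,\ \ a,i\notin\Omega). \tag{2}
$$

### A. Choosing a Layer

**Lemma 1.** *There are a set $Q$ of $n$ indices outside $\Omega$ and a vector $x^0\in[\frac54,\frac53]^Q$ with the following properties.*

*(a) The vector $u^0=\Psi^T\Psi_Qx^0$ satisfies $|u^0_a-\frac54|\le T/8$ for $a\in Q$, and $|u^0_a|\le\frac12$ otherwise.*

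*(b) $\|\Psi_Q^Tv\|_1\ge\mu\|v\|$ whenever $v$ lies in the span of at most $2d$ columns of $\Psi$.*

*Proof.* Draw $n$ indices independently, with probabilities $\pi_i=\|\psi_i\|^2/Z$, where $Z=\sum_i\|\psi_i\|^2$. We have $N/2\le Z\le N$. Thus $\pi$ vanishes on $\Omega$, and $3/(4N)\le\pi_i\le2/N$ elsewhere. Put $x_i^0=5/(4\|\psi_i\|^2)$.

(a) Call $i$ *exceptional for $a$* if $|\langle\psi_a,\psi_i\rangle|>\sqrt{2/s}$. Since $\langle\psi_a,\psi_i\rangle=\langle\psi_a,\phi_i\rangle$, fewer than $s$ indices are exceptional for each $a$. The probability that some $a$ has two exceptional draws is at most

$$
Nn^2(2s/N)^2\le4\lambda^{-2},
$$

by (A3). Exclude this event. Every index outside $\Omega$ is exceptional for itself, so the draws are now distinct. Let $Q$ be the set of draws.

For fixed $a$ and one draw $i$, let $Y=x_i^0\langle\psi_a,\psi_i\rangle$ if $i$ is not exceptional, and $Y=0$ otherwise. Then $|Y|\le3/\sqrt s$ and

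$$
|\mathbb EY|\le\frac5{4Z}\Big(\Big\|\sum_j\phi_j\Big\|+s\Big)\le\frac5m .
$$

By Hoeffding's inequality, with probability at least $1-1/N$, the nonexceptional draws contribute at most

$$
5/\lambda+C\sqrt{\log N/\lambda}\le T/8
$$

in magnitude to every $u_a^0$. The exceptional draw contributes exactly $5/4$ if $a\in Q$. Otherwise it contributes at most $5/12$ in magnitude, by (2). This gives (a).

(b) Let $v$ be a unit vector in the range of $\Psi$, and put

$$
E_v=\{i:\langle v,\phi_i\rangle^2\ge1/(4\kappa m)\}.
$$

By (A2), the squared correlations sum to at least $N/(\kappa m)$. This is at least 4, because $\kappa m\le s\lambda\le m^2$. Remove the $s$ largest terms, and then the terms outside $E_v$. The remaining sum is at least $N/(4\kappa m)$, and each remaining term is at most $2/s$. Hence $|E_v|\ge Ns/(8\kappa m)$. Since $E_v$ avoids $\Omega$,

$$
\pi(E_v)\ge p:=\frac{s}{16\kappa m}.
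$$

Each $E_v$ has the form $\{i:|\langle v',\phi_i\rangle|\ge1\}$, with $v'$ a multiple of $v$. An arrangement of $2N$ hyperplanes in dimension at most $2d$ has at most $(4N+1)^{2d}$ faces. Over all spans of $2d$ columns, there are therefore at most $N^{6d}$ different sets $E_v$.

By Chernoff's bound, a given set receives fewer than $pn/2$ draws with probability at most $e^{-pn/8}$. Since $pn\ge(C_0/32)\,d\log N$, all these sets receive at least $pn/2$ draws with probability at least $1-1/N$. In that case,

$$
\|\Psi_Q^Tv\|_1\ge\frac{pn}{4\sqrt{\kappa m}}\ge\Big(\frac{s}{\kappa m}\Big)^{3/2}\frac{\sqrt s}{128\lambda}\ge\mu .
$$

The excluded events have total probability less than one. ∎

### B. Spreading the Correlations

A batch may end among incorrect columns whose correlations are almost equal. The next lemma ensures that few columns are close to any possible cut.

**Lemma 2.** *There is $\xi\in[\frac98,\frac{15}8]^Q$ such that $u=\Psi^T\Psi_Q\xi$ satisfies*

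$$
|u_a-\tfrac54|\le T/4\quad(a\in Q),\qquad |u_a|\le\tfrac34\quad(a\notin Q), \tag{3}
$$

$$
u_{[i]}-u_{[i+2b]}>2\Delta\qquad(1\le i\le K+1). \tag{4}
$$

*Proof.* Take $\xi=x^0+\lambda^{-1/2}\zeta$, with $\zeta$ standard Gaussian in $\mathbb R^Q$. Indices in $\Omega$ have $u_a=0$ and may be ignored. For the others, $u_a$ is Gaussian with standard deviation $\sigma_a=\lambda^{-1/2}\|\Psi_Q^T\psi_a\|$. Lemma 1(b), Cauchy–Schwarz and (A1) give

$$
\tfrac12\lambda^{-5/2}\le\sigma_a\le2\lambda^{-1/2}.
$$

Gaussian tail bounds show that (3) and the stated range of $\xi$ hold with probability at least $1-1/N$.

Divide the ranks into consecutive blocks of length $b$. For $\ell b\le2m$, let $A_\ell$ be the average of $u_{[i]}$ over block $\ell$, and put $\theta_\ell=\mathbb EA_\ell$.

The function $A_\ell$ is continuous and piecewise affine in $\zeta$. On each piece its gradient is $\lambda^{-1/2}b^{-1}\Psi_Q^T\Psi_Ie$, for some set $I$ of size $b$ and some sign vector $e$. By (A1), it is $b^{-1/2}$-Lipschitz. Gaussian concentration yields

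$$
\Pr\{|A_\ell-\theta_\ell|>\Delta\}\le2e^{-b\Delta^2/2}\le N^{-2}, \tag{5}
$$

because $b\Delta^2\ge\lambda^5/2$. Outside this event, fewer than $\ell b$ magnitudes exceed $\theta_\ell+3\Delta$. Thus

$$
\mathbb E\,\#\{a:|u_a|>\theta_\ell+3\Delta\}\le2m+1. \tag{6}
$$

For a standard normal variable $G$, any real $t$, and $0<h\le(\log N)^{-1/2}$,

$$
\Pr\{t-h\le G\le t\}\le Ch\sqrt{\log N}\,\Pr\{G>t\}+N^{-2}. \tag{7}
$$

Indeed, if $t>3\sqrt{\log N}$, the left side is at most $N^{-2}$. Otherwise, Mills' ratio bounds the density on the interval by $C\sqrt{\log N}\Pr\{G>t\}$.

Let $X_\ell$ count the indices $a\notin\Omega$ with $\big||u_a|-\theta_\ell\big|\le3\Delta$. Apply (7) to the standardizations of $u_a$ and $-u_a$, with $h=6\Delta/\sigma_a$. Summing and using (6) gives $\mathbb EX_\ell\le Cm\lambda^{-8}$. Since $m/b\le2\lambda^4/C_0$, Markov's inequality gives

$$
\Pr\{X_\ell\ge b\text{ for some }\ell\}\le C(m/b)^2\lambda^{-8}\le\tfrac14 .
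$$

We may therefore fix $\xi$ in the stated range so that (3) holds, every $|A_\ell-\theta_\ell|\le\Delta$, and every $X_\ell<b$.

If (4) failed at $i$, the ranks $i,\dots,i+2b$ would contain a whole block whose entries are within $2\Delta$ of their average. These ranks are at most $2m$, and that block would have $X_\ell\ge b$, a contradiction. ∎

### C. Cancelling a Perturbation

A small change of amplitudes on $Q$ can cancel the effect of an added vector. The cancellation is exact on a prescribed set of columns and approximate on all the others.

**Lemma 3.** *Let $F$ be a set of at most $d$ indices, and let $\|g\|\le\sqrt s\,\lambda^{-15}$. There is $z\in[-\frac18,\frac18]^Q$ such that $e=\Psi^T(g+\Psi_Qz)$ satisfies*

$$
e_F=0,\qquad\|e\|_\infty\le T\Delta/4 .
$$

*Proof.* The claim says that $\Psi^Tg$ lies in the sum of two compact symmetric convex sets: the image of the cube under $\Psi^T\Psi_Q$, and the box of allowed vectors $e$. By separation, it suffices to prove that for every $w\in\mathbb R^N$,

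$$
\langle v,g\rangle\le\tfrac18\|\Psi_Q^Tv\|_1+\tfrac14T\Delta\,\omega,\qquad v=\Psi w,\quad\omega=\|w_{F^c}\|_1. \tag{8}
$$

The vector $\Psi w_{F^c}$ is $\omega$ times a convex combination of vectors $\pm\psi_a$, each of norm at most one. The average of $d$ independent samples from this combination has mean squared error at most $1/d$. Hence some $\tilde v$ in the span of at most $2d$ columns satisfies $\|v-\tilde v\|\le\omega/\sqrt d$. By (A1),

$$
\|\Psi_Q^T(v-\tilde v)\|_1\le\sqrt{5n/4}\;\omega/\sqrt d\le2\sqrt\lambda\,\omega .
$$

Apply Lemma 1(b) to $\tilde v$ and use $\mu\le\sqrt d$. This gives

$$
\mu\|v\|\le\|\Psi_Q^Tv\|_1+3\sqrt\lambda\,\omega .
$$

Since $\|g\|\le\mu\lambda^{-25/2}$, we obtain

$$
\langle v,g\rangle\le\lambda^{-25/2}\|\Psi_Q^Tv\|_1+3\lambda^{-12}\omega .
$$

This implies (8), because $\lambda\ge12/T$. ∎

### B Note on Notation

From here on, $\xi$ and $u$ denote the vectors fixed in Lemma 2.

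### D. Getting the Same Batch

**Lemma 4.** *There is a set $B\supseteq Q$ with $|B|\le K$ and the following property. For every $g$ with $\|g\|\le\sqrt s\,\lambda^{-15}$, some $x\in[1,2]^Q$ makes the pursuit select exactly $B$ from the residual $P_\Omega(\Phi_Qx+g)$.*

*Proof.* Let $B$ be the batch selected from $u$. By (3), $Q$ occupies the first $n$ ranks, and no position before $n$ is a $T$-gap. Since $K\ge n$, we have $B\supseteq Q$.

Mark position $K$ and every $(T/2)$-gap of $u$. By (3) and (4), $u_{[1]}\le2$ and $u_{[K+1]}>2\Delta$. The number of marked positions is therefore at most

$$
1+(2/T)\log(1/\Delta)\le C\lambda/C_0 .
$$

Let $F$ contain the indices with ranks from $i-2b$ to $i+1+2b$, for every marked $i$. Then $|F|\le d$. Take $z$ from Lemma 3 and put $x=\xi+z\in[1,2]^Q$. The new correlation vector is $u'=u+e$.

Consider a marked position $i$. The correlations in its window are unchanged. By (4), those ranked above the window remain larger in magnitude than $u_{[i]}$, and those ranked below it remain smaller than $u_{[i+1]}$. Thus the set of the first $i$ indices and the two values $u_{[i]},u_{[i+1]}$ are unchanged.

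Now consider an unmarked position $i\le K$. Every order statistic moves by at most $T\Delta/4\le(T/8)u_{[K+1]}$. Hence

$$
\frac{u'_{[i+1]}}{u'_{[i]}}\ge\Big(1-\frac T2\Big)\frac{1-T/8}{1+T/8}>1-T .
$$

This position is a $T$-gap of neither $u$ nor $u'$.

The rule therefore sees the same list and chooses the same $k$. That position is marked, so the batch is again $B$. ∎

### E. Proof of Proposition 1

By (1), write $r=r_1+r_2$ with nonnegative integers satisfying $2L^{16r_1}\le R$ and $L^{32^{r_2}}\le s$. For $1\le t\le r+1$, define

$$
(\lambda_t,\alpha_t)=
\begin{cases}
\big(L,\ L^{16(r_1+1-t)}\big),&t\le r_1,\\
\big(L^{32^{\,t-r_1-1}},\ 1\big),&t>r_1.
\end{cases}
$$

Then $\lambda_t^{30}\le s$ for $t\le r$, and $\lambda_{r+1}\le s$.

*The supports are chosen forwards.* Start from $\Omega_0=\emptyset$. For $t=1,\dots,r$, apply Lemma 4 with $\Omega_{t-1}$ and $\lambda_t$. This gives $Q_t\subseteq B_t$, and we set $\Omega_t=\Omega_{t-1}\cup B_t$. Finally choose any $j\notin\Omega_r$. The sets $Q_1,\dots,Q_r,\{j\}$ are disjoint, with total size at most $rs/L+1\le s$.

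*The amplitudes are chosen backwards.* Let $h_r$ be the $j$th coordinate vector. Given $h_t$, apply the conclusion of Lemma 4 at stage $t$ to $g=\Phi h_t/\alpha_t$. It supplies $x^{(t)}\in[1,2]^{Q_t}$, and we put

$$
h_{t-1}=h_t+\alpha_tx^{(t)}.
$$

We must check that $\|g\|\le\sqrt s\,\lambda_t^{-15}$.

- If $t\le r_1$, the entries of $h_t$ are at most $2\alpha_tL^{-16}$. Thus $\|g\|\le3\sqrt s\,L^{-16}$.
- If $t>r_1$, the entries of $h_t$ are at most 2, and their number is at most $\sum_{i=t+1}^{r+1}s/\lambda_i\le2s\lambda_t^{-32}$. Thus $\|g\|\le4\sqrt s\,\lambda_t^{-16}$.

Both bounds suffice.

Take $x=h_0$. Its nonzero entries lie in $[1,R]$. Suppose that the first $t-1$ batches on input $\Phi x$ are $B_1,\dots,B_{t-1}$. They contain all the earlier layers, so the next residual is

$$
\alpha_tP_{\Omega_{t-1}}\big(\Phi_{Q_t}x^{(t)}+\Phi h_t/\alpha_t\big).
$$

Selection is invariant under scaling, so Lemma 4 shows that the next batch is $B_t$. After $r$ iterations the selected set is $\Omega_r$, which omits the support index $j$. ∎

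The same batches occur for every choice of $j\notin\Omega_r$. They reveal nothing about which of these indices is missing.

**Corollary 1.** *Assume (A1)–(A3). If a gap pursuit recovers all $s$-sparse signals of dynamic range at most $R$, where $R\ge2$, within $r$ iterations, then*

$$
m>\frac{T^2s}{C_0\,r\kappa\log N}\,\max\Big\{s^{32^{-r}},\ \min\big\{s^{1/32},(R/2)^{1/(16r)}\big\}\Big\}.
$$

*Proof.* If $L$ were at most the displayed maximum, then $L^{32}\le s$, and one of the two nonnegative terms in (1) would be at least $r$. ∎

## IV. Construction of a Matrix for Two Iterations

Without (A1) and (A2), the lower bound is false. In the following example, the first iteration selects auxiliary columns that record which measurements are nonzero. The least squares step turns this record into a residual that identifies the support.

**Proposition 2.** *Let $T\in(0,1/2]$, $q=\lceil8\log_2N\rceil$ and $K=sq$, and suppose that $N>32K$. There is a real matrix with $33K+1$ rows and $N$ unit columns with the following property. Every gap pursuit with parameters $T,K$ recovers, from noiseless data and within two iterations, every nonnegative $s$-sparse $x$ with $\|x\|_\infty\le\|x\|_1/8$.*

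*Proof.* Put $M=32K$. We first choose $N-M$ subsets $H_j$ of $\{1,\dots,M\}$, each of size $q$, such that:

- distinct sets share at most $q/4$ elements;
- every set of $K$ elements contains fewer than $K$ of the $H_j$.

Independent uniform choices violate the first condition with probability at most $\binom N2 2^q32^{-q/4}<1/2$. They violate the second with probability at most $2^MN^K32^{-qK}<1/2$. So suitable sets exist.

Choose unit vectors $v_j\in\mathbb R^K$, any $K$ or fewer of which are linearly independent. Set

$$
\varepsilon=\frac{\sqrt T}4,\qquad\alpha=\frac{\varepsilon}{100\sqrt q},\qquad\eta=\frac\varepsilon{10}\sqrt{\frac TK},
$$

and put $c=\sqrt{1-\varepsilon^2-\eta^2}$ and $c'=\sqrt{1-\alpha^2}$. In $\mathbb R\times\mathbb R^M\times\mathbb R^K$, take the *main columns* and *auxiliary columns*

$$
\phi_j=\big(c,\ \varepsilon\mathbf 1_{H_j}/\sqrt q,\ \eta v_j\big),\qquad
\chi_i=\big(c',\ \alpha\mathbf 1_{\{i\}},\ 0\big)\quad(1\le i\le M).
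$$

The signal may use columns of both kinds. Normalize it so that $\|x\|_1=1$.

*First iteration.* Let $y_0\ge c$ be the first coordinate of $y$, and let $y_1,\dots,y_M\ge0$ be its middle coordinates. At most $sq=K$ middle coordinates are positive. We have

$$
\langle\chi_i,y\rangle=c'y_0+\alpha y_i,
$$

$$
|\langle\phi_j,y\rangle|\le cy_0+\varepsilon^2\big(\tfrac18+\tfrac14\big)+\varepsilon\alpha+\eta^2\le cy_0+0.4\varepsilon^2 .
$$

Also $(c'-c)y_0\ge c(\varepsilon^2-\alpha^2)/2>0.4\varepsilon^2$. Thus every auxiliary column outranks every main column.

The auxiliary correlations lie in $[cc',1]\subseteq[1-T,1]$, so there is no $T$-gap. The pursuit selects $K$ auxiliary columns, whose index set $I$ includes every $i\ge1$ with $y_i>0$. In particular, it selects every auxiliary column in the support. If the support has no main column, recovery is complete.

*Second iteration.* Otherwise, let $X>0$ be the sum of the coefficients of the main columns. The set $J=\{j:H_j\subseteq I\}$ contains all main columns of the support, and $|J|<K$.

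Within the span of the first coordinate and the coordinates in $I$, the orthogonal complement of the selected columns is the line through

$$
\nu=(-\alpha/c',\ \mathbf 1_I,\ 0).
$$

We have $\|\nu\|^2\le2K$, and

$$
\langle\nu,\phi_j\rangle=\frac{\varepsilon|H_j\cap I|}{\sqrt q}-\frac{\alpha c}{c'},\qquad\langle\nu,\chi_i\rangle\in\{0,-\alpha\}.
$$

On $J$, these inner products equal $\beta:=\varepsilon\sqrt q-\alpha c/c'\ge0.99\,\varepsilon\sqrt q$. For all other columns, their magnitudes are at most $\beta-\varepsilon/\sqrt q$. The residual is

$$
\frac{X\beta}{\|\nu\|^2}\,\nu+\Big(0,\ 0,\ \eta\sum_jx_jv_j\Big).
$$

After division by $X\beta/\|\nu\|^2$, its second term changes each correlation by at most

$$
\eta^2\|\nu\|^2/\beta\le0.03\,T\varepsilon/\sqrt q .
$$

Consequently $J$ occupies the first $|J|$ ranks, with no $T$-gap before position $|J|$. The second batch contains $J$.

The selected set now contains the support and at most $K$ main columns. Those main columns are independent in the last block of coordinates, where the auxiliary columns vanish. The auxiliary columns are independent of one another. So least squares returns $x$ exactly. ∎

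The nonnegative signals built for Proposition 1 satisfy $\|x\|_\infty\le\|x\|_1/8$, since at least 16 of their entries are within a factor of two of the largest. Signals of this class therefore separate the two kinds of matrix. The columns of the example are nearly parallel, and no useful noise tolerance is claimed for it.

## V. Resource Requirements

For comparison, we record the usual contraction argument, which follows the analysis of Subspace Pursuit [6].

Take batches of size $K=s$, and let $\delta=\delta_{(r+1)s}<1$. At a given iteration, let $h$ be the unselected part of $x$, so that $u=\Psi^T\Psi h$. Let $U$ be the part of its support that the batch misses. The batch contains a set $F$ of $|U|$ indices outside the support of $h$, and $\|u_U\|\le\|u_F\|$. Hence

$$
\|h_U\|\le\|(u-h)_U\|+\|(u-h)_F\|\le\sqrt2\,\delta\|h\| .
$$

So $r$ iterations suffice whenever $(\sqrt2\,\delta)^rR\sqrt s<1$. A Bernoulli matrix has $\delta_k\le\delta$ with high probability once $m\ge C\delta^{-2}k\log N$ [2, Chapter 9]. It therefore suffices to take

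$$
m\ge Crs\,(sR^2)^{1/r}\log N .
$$

Table I lists the resulting bounds for $N=s^5$ and $m=\lceil s\log^3s\rceil$, with $T$ and $\kappa$ fixed and $K=s$. The lower bounds assume (A1)–(A3) with $r=\lceil\log s\rceil$. Bernoulli matrices satisfy these assumptions with high probability.

**Table I. Worst-case number of iterations**

| Dynamic range | Lower bound for every such matrix | Upper bound for Bernoulli matrices, batches of size $s$ |
|---|---|---|
| $R=2$ | $\Omega(\log\log s)$ | $O(\log s/\log\log s)$ |
| $R=s$ | $\Omega(\log s/\log\log s)$ | $O(\log s/\log\log s)$ |

At $R=s$, no matrix in the class and no gap rule improves on a random matrix with fixed batches by more than a constant factor. At $R=2$ the bounds do not match.

## VI. Conclusion

The single-batch separation guaranteed in [1] needs quadratically many measurements. For nearly tight RIP frames with $m^4\le N\le s^{O(1)}$, it cannot be replaced by a guarantee with a bounded number of gap pursuit iterations and nearly linearly many measurements, even at dynamic range 2 and without noise. Outside this class, two iterations and $O(s\log N)$ measurements suffice for nonnegative signals with no dominant entry.

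The constants 16 and 32 have not been optimized. The proof uses the frame condition (A2), and it does not cover algorithms that discard columns, such as CoSaMP. It remains open whether (A2) can be removed, and whether some RIP frame attains $O(\log\log s)$ iterations at bounded dynamic range.
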